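\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Err}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\etab}{\overline{\eta}}

\title{The cost of inefficient detection for continuous-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity between a continuously observed $N$-level system and its quantum filter is known to be a submartingale, even with inefficient detectors and dark counts. We determine how much inefficiency can delay its convergence. Multiply all detection efficiencies by $\eta$, and let $T_\eta$ be the time after which the filter started from the maximally mixed state has mean fidelity at least $0.99$ for every true initial state. For $m$ detectors and rates bounded by one, we prove $T_\eta\le (Nm(1+T_1)/\eta)^{O(N^2)}$. The exponent has the right order. In dimensions $N=10,14,18,\ldots$ there are perfect counting schemes with $T_1=O(N^4)$ for which losing one click in a hundred raises the time to $e^{\Omega(N^2)}$, for every estimator. For a fixed convergent system with several stationary states, whose counters (if any) have nonvanishing click rates, $T_\eta$ is of exact order $\eta^{-k}$ as $\eta\to0$, with $k$ an integer. For $N\ge3$, the largest possible $k$ is $N^2-3N+4$ with homodyne detection alone, $(N-1)^2$ when counters without dark counts are allowed, and $2(N-1)^2$ with dark counts.
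\end{abstract}

\section{Introduction}

A quantum filter~\cite{Belavkin} turns a measurement record and an initial guess $\rho^e_0$ into an estimate $\rho^e_t$ of the state $\rho_t$ of an observed system. Extending a discrete-time result of Rouchon~\cite{Rouchon}, Amini, Pellegrini and Rouchon~\cite[Theorem 5]{APR} proved that the fidelity
\[
F(\rho_t,\rho^e_t)=\Big(\Tr\sqrt{\sqrt{\rho_t}\,\rho^e_t\sqrt{\rho_t}}\Big)^2
\]
is a submartingale for a class of jump-diffusion stochastic master equations (SMEs) with arbitrary efficiencies, detection errors and dark counts. This form of stability does not depend on the quality of the detectors.

Convergence of the fidelity to $1$ has been studied separately. Van Handel~\cite{vH} obtained convergence from observability. Amini, Benoist, Bompais and Pellegrini~\cite{ABBP} characterized it for irreducible imperfect measurements in discrete time, without a rate. Exponential rates are known for non demolition measurements~\cite{BP}, for the selection of an invariant sector under imperfect measurements~\cite{BGP}, and for perfect purifying measurements~\cite{BAGG}. For the classical Wonham filter, the regime of low signal-to-noise ratio is treated in~\cite{DZ} for ergodic signals, and identifiability conditions for non-ergodic signals are given in~\cite{BCL}. We know of no earlier result that determines how much a loss of efficiency can slow down a general quantum filter.

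This is the question studied here. Take any SME of~\cite{APR} in dimension $N$, and multiply all its efficiencies by $\eta\in(0,1]$, leaving the dark count rates unchanged. Start the filter from $\rho_0^e=I/N$ and set
\begin{equation}\label{eq:T}
\Err_\eta(t)=\sup_{\rho_0}\EE\big(1-F(\rho_t,\rho^e_t)\big),\qquad
T_\eta=\inf\big\{t\ge0\ \big|\ \Err_\eta(t)\le\tfrac1{100}\big\}.
\end{equation}
By~\cite{APR}, $\Err_\eta$ is non-increasing. For non demolition measurements without dark counts, $T_\eta$ is of order $1/\eta$, and one might hope for a quantitative version of~\cite{APR} with a similarly mild dependence on $\eta$.

No such version holds. For $N=10,14,18,\ldots$, Theorem~\ref{thm:example} gives a system with total jump rate at most one, all of whose jumps are detected without error when $\eta=1$, such that
\[
T_1\le 5N^4\qquad\text{and}\qquad T_{0.99}\ge 1.05^{(N^2-4)/16}.
\]
Theorem~\ref{thm:compare} limits such examples. Every system with $m$ detectors and rates bounded by one satisfies
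\[
T_\eta\le\big(Nm(1+T_1)/\eta\big)^{CN^2},
\]
with $C$ an absolute constant. The family of Theorem~\ref{thm:example} shows that the exponents of both $T_1$ and $1/\eta$ must be of order $N^2$.

For a fixed system and $\eta\to0$, the exponent can be found exactly. Suppose that $T_\eta$ is finite for some $\eta$, that there are several stationary states, and that no counter has a click rate that can vanish. Theorem~\ref{thm:rate} then gives, for small $\eta$ and with constants depending on the system,
\[
\tfrac14e^{-C\eta^kt}\le\Err_\eta(t)\le Ce^{-c\eta^kt}.
\]
The integer $k$ is read from the first correlation functions of the record that tell the stationary states apart. Theorem~\ref{thm:order} shows that its largest value in dimension $N\ge3$ is $N^2-3N+4$ in the Wiener case, $(N-1)^2$ when counters without dark counts are allowed, and $2(N-1)^2$ in general. Thus a three-level system with one homodyne detector and some unread channels can need a time of order $\eta^{-4}$. All our lower bounds hold for every estimator, and not only for the filter.

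The proofs use several existing ideas. The lower bounds reduce estimation to a test between two invariant subspaces. This is the two-point method~\cite{Tsybakov}, used for slow forgetting of classical filters in~\cite{DJS}. The example stores a clock of period of order $N^2$ in a coherence, as do the small quantum automata of Mereghetti and Palano~\cite{MP}. It hides this clock behind random signs; the erasure of evidence by one lost sign also occurs in a recent construction for channel discrimination~\cite{Doubly}. The upper bounds use the relative entropy of the record, as in~\cite{COC}, and increasing spaces of observables, as in~\cite{BK,vH,BAGG}. The improvement from $(N-1)^2$ to $N^2-3N+4$ in the Wiener case comes from a positivity argument, given in Lemma~\ref{lem:moments}.

There are two main sections. Section~\ref{sec:fixed} sets up the filters, treats the example, and proves the comparison of $T_\eta$ with $T_1$. Section~\ref{sec:small} defines the exponent $k$, states Theorems~\ref{thm:rate} and~\ref{thm:order}, and then proves them. Section~\ref{sec:conclusion} ends with two open questions.

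\section{Losses of fixed size}\label{sec:fixed}

\subsection{Continuous-time filters}

Let $\HH$ be the real space of Hermitian $N\times N$ matrices, $N\ge2$. Its trace norm $\|\cdot\|_1$ and Hilbert--Schmidt norm $|\cdot|$ satisfy $|X|\le\|X\|_1\le\sqrt N|X|$. A state is a density matrix, and a channel is a completely positive trace preserving map. For states we have~\cite{FvdG}
\begin{equation}\label{eq:fvdg}
1-F(\rho,\sigma)\le\|\rho-\sigma\|_1\le2\sqrt{1-F(\rho,\sigma)}.
\end{equation}

As in~\cite{APR}, a \emph{system} consists of a Lindblad generator, here independent of time,
\[
\Lc\rho=-i[H,\rho]+\sum_\xi\Big(V_\xi\rho V_\xi^\dag-\tfrac12(V_\xi^\dag V_\xi\rho+\rho V_\xi^\dag V_\xi)\Big),
\]
and of $m\ge1$ detectors, indexed by a partition $(S^P,S^W)$ of $\{1,\dots,m\}$. The finitely many $V_\xi$ are split into two families, $(V_\mu)$ and $(V_\nu)$.
\begin{itemize}
\item A counter $s\in S^P$ has a dark count rate $\theta_s\ge0$ and a map $\Kc_s\rho=\sum_\mu\etab_{s,\mu}V_\mu\rho V_\mu^\dag$, where $\etab_{s,\mu}\ge0$ and $\sum_s\etab_{s,\mu}\le1$.
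\item A homodyne detector $s\in S^W$ has a map $\Kc_s\rho=L_s\rho+\rho L_s^\dag$. Here $L_s=\sqrt{\etab_s}\sum_\nu c_{s,\nu}V_\nu$, with $\etab_s\in[0,1]$, and the real matrix $(c_{s,\nu})$ has orthonormal rows.
\end{itemize}
With all efficiencies multiplied by $\eta$, the SME is
\begin{multline}\label{eq:sme}
d\rho_t=\Lc\rho_t\,dt+\sum_{s\in S^P}\Big(\frac{\theta_s\rho_t+\eta\Kc_s\rho_t}{\theta_s+\eta\Tr\Kc_s\rho_t}-\rho_t\Big)\big(dN_s-(\theta_s+\eta\Tr\Kc_s\rho_t)\,dt\big)\\
+\sum_{s\in S^W}\sqrt\eta\,\big(\Kc_s\rho_t-(\Tr\Kc_s\rho_t)\rho_t\big)\big(dy_s-\sqrt\eta\,\Tr\Kc_s\rho_t\,dt\big).
\end{multline}
Integrands are evaluated at left limits. The process $N_s$ has intensity $\theta_s+\eta\Tr\Kc_s\rho_t$, and the last factors are increments of independent Wiener processes. We write $\PP_\rho$ for the law of the record $(N_s,y_s)$ when $\rho_0=\rho$. The total variation distance and the relative entropy between $\PP_\rho$ and $\PP_\sigma$ on $[0,t]$ are $\TV_t(\rho,\sigma)\in[0,1]$ and $\KL_t(\rho,\sigma)$. The filter $\rho^e_t$ solves~\eqref{eq:sme} with the same record and with $\rho_0^e=I/N$.

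A system is \emph{normalized} if $\|H\|+\|\sum_\xi V_\xi^\dag V_\xi\|\le1$ in operator norm and all $\theta_s\le1$. This can always be arranged by a change of time unit.

We use the standard linear form of~\eqref{eq:sme}, for which see~\cite{BH}. Choose rates $r_s>0$. Under a reference law $\QQ$, let the $y_s$ be Wiener processes and the $N_s$ be Poisson processes of rates $r_s$, all independent. Let $\Phi_0$ be the identity and
\begin{equation}\label{eq:lin}
d\Phi_t=\Lc\Phi_t\,dt+\sum_{s\in S^W}\sqrt\eta\,\Kc_s\Phi_t\,dy_s+\sum_{s\in S^P}\Big(\frac{\theta_s+\eta\Kc_s}{r_s}-1\Big)\Phi_t\,(dN_s-r_sdt).
\end{equation}
The maps $\Phi_t$ are completely positive, have independent stationary multiplicative increments under $\QQ$, and satisfy $\EE_\QQ\Phi_t=e^{t\Lc}$. On $[0,t]$, the density of $\PP_\rho$ is $\Tr\Phi_t\rho$, and $\rho_t=\Phi_t\rho/\Tr\Phi_t\rho$. In particular $\EE_\QQ\|\Phi_tX\|_1\le\|X\|_1$ for $X\in\HH$. Also $\PP_\rho\le N\PP_{I/N}$, so the filter is almost surely well defined. We record three further consequences.

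\medskip\noindent\emph{Moments.} For a function $\phi$ of the record on $[0,h]$, put $\Phi[\phi]=\EE_\QQ(\phi\,\Phi_h)$. If $\phi_1,\dots,\phi_n$ are evaluated on the increments of the record over consecutive windows, then
\begin{equation}\label{eq:prod}
\EE_\rho(\phi_1\cdots\phi_n)=\Tr\Phi[\phi_n]\cdots\Phi[\phi_1]\rho .
\end{equation}
Set $Z_s=y_s/\sqrt\eta$ for $s\in S^W$ and $Z_s(t)=(N_s(t)-\theta_st)/\eta$ for $s\in S^P$. It\^o's formula gives
\begin{equation}\label{eq:Z}
\Phi[Z_s(h)]=\int_0^he^{(h-u)\Lc}\Kc_se^{u\Lc}\,du .
\end{equation}

\noindent\emph{Two filters.} Let $\rho$ be dominated by a multiple of $\sigma$, and let $X=\rho-\sigma$. Since $(\Tr\Phi_t\rho)(\rho_t-\sigma_t)=\Phi_tX-(\Tr\Phi_tX)\sigma_t$, we have
\begin{equation}\label{eq:two}
\EE_\rho\|\rho_t-\sigma_t\|_1\le2\,\EE_\QQ\|\Phi_t(\rho-\sigma)\|_1 .
\end{equation}

\noindent\emph{Losses.} Write $\Phi^1_t$ for the solution of~\eqref{eq:lin} at $\eta=1$. Transform a record by replacing $y_s$ with $\sqrt\eta\,y_s+\sqrt{1-\eta}\,B_s$, where the $B_s$ are independent Wiener processes, keeping each click with probability $\eta$, and adding independent clicks at rate $(1-\eta)\theta_s$. This Markov kernel maps the measure $\Phi^1_t\,d\QQ$ to $\Phi_t\,d\QQ$. Indeed, the Fourier transforms of the image and of $\Phi_t\,d\QQ$, at test functions $f_s(t)$, solve the same linear differential equation, with generator
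\[
\Lc+\sum_{s\in S^W}\big(i\sqrt\eta f_s\Kc_s-\tfrac12f_s^2\big)+\sum_{s\in S^P}(e^{if_s}-1)(\theta_s+\eta\Kc_s).
\]
A Markov kernel does not increase the variation of a vector measure. Hence
\begin{equation}\label{eq:garble}
\EE_\QQ\|\Phi_tX\|_1\le\EE_\QQ\|\Phi^1_tX\|_1\qquad(X\in\HH).
\end{equation}

All our lower bounds on $\Err_\eta$ pass through the next lemma.

\begin{lem}\label{lem:two}
If $e^{t\Lc}\rho$ and $e^{t\Lc}\sigma$ have orthogonal supports, then $\Err_\eta(t)\ge\frac12(1-\TV_t(\rho,\sigma))$. This remains true if $\rho^e_t$ is replaced in~\eqref{eq:T} by any state $\hat\rho$ computed from the record on $[0,t]$.
\end{lem}
\begin{proof}
Let $P$ be the support projector of $e^{t\Lc}\rho=\EE_\rho\rho_t$, and let $\phi=\Tr P\hat\rho$. Then $\rho_t$ is supported in $P$ under $\PP_\rho$, and $\sigma_t$ is supported in $I-P$ under $\PP_\sigma$. Measuring $P$ does not decrease the fidelity, so $F(\rho_t,\hat\rho)\le\phi$ and $F(\sigma_t,\hat\rho)\le1-\phi$. The two mean errors add up to at least $1-\EE_\rho\phi+\EE_\sigma\phi\ge1-\TV_t(\rho,\sigma)$.
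\end{proof}

\subsection{A perfect measurement that does not tolerate losses}

We say that a system has \emph{perfect counters} if $S^W=\varnothing$ and each $V_\xi$ has its own counter, with $\Kc_\xi\rho=V_\xi\rho V_\xi^\dag$ and $\theta_\xi=0$. The loss of clicks is then the only imperfection.

\begin{thm}\label{thm:example}
Let $N=4p+2$ with $p\ge2$ an integer, let $K=p(p+1)=(N^2-4)/16$, and let $0<r\le\frac14$. There is a normalized system of dimension $N$, with $m\le N$ perfect counters, such that
\[
T_1\le\frac{300K^2}{r}\qquad\text{and}\qquad T_\eta\ge\frac K{2r}\Big(\frac{r+1-\eta}{r\eta}\Big)^K\quad\text{for all }\eta\in(0,1].
\]
The lower bound holds for every estimator.
\end{thm}

The figures in the introduction correspond to $r=\frac14$.

\begin{proof}
The Hilbert space is $\CC^2\otimes\CC^{2p+1}$. The first factor has orthonormal basis $|z\rangle$, $z=\pm1$. The second has an orthonormal basis made of vectors $a_i$, $i\in\mathbb Z/p\mathbb Z$, and $b_i$, $i\in\mathbb Z/(p+1)\mathbb Z$. Define commuting unitaries $U,J$ and vectors $\psi_z$ by
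\[
Ua_i=a_{i+1},\quad Ub_i=b_{i+1},\quad Ja_i=a_i,\quad Jb_i=-b_i,\quad\psi_z=\frac{a_1+zb_1}{\sqrt2}.
\]
Let $(\varphi_j)$ be the orthonormal basis formed by $(a_0\pm b_0)/\sqrt2$ and the $a_i,b_i$ with $i\ne0$. Take $H=0$ and the following $2p+4$ jump operators:
\begin{itemize}
\item one \emph{flip}, $\sqrt{1/2}\;I\otimes J$;
\item two \emph{steps}, $\sqrt{r/2}\;I\otimes U$ and $\sqrt{r/2}\;I\otimes UJ$;
\item $2p+1$ \emph{resets}, $\sqrt{r/K}\,\sum_z|z\rangle\langle z|\otimes|\psi_z\rangle\langle\varphi_j|$, where $j$ is called the outcome.
\end{itemize}
Flips, each of the two steps, and resets occur at the times of independent Poisson processes, of rates $\frac12$, $\frac r2$ and $\frac rK$, whatever the state. The system is normalized. For $\eta=1$ the state is constant between jumps.

Call the interval between two consecutive resets a \emph{cycle}. Suppose that a cycle contains $n$ steps, and let $\varsigma=\pm1$ be the parity of the number of factors $J$ applied during it. For a given $z$, the vector that enters the closing reset is
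\begin{equation}\label{eq:vector}
(a_{n+1}+z\varsigma\,b_{n+1})/\sqrt2 .
\end{equation}
If $K$ divides $n+1$, this is one of the $\varphi_j$, and the outcome reveals $z\varsigma$. Otherwise no $\varphi_j$ overlaps both $a_{n+1}$ and $b_{n+1}$, because $p$ and $p+1$ are coprime. The law of the outcome is then independent of $z\varsigma$.

\medskip\noindent\emph{Upper bound.} Let $\tau$ be the end of the first cycle with exactly $K-1$ steps. Consider the product of the jump operators of this cycle, both resets included. By~\eqref{eq:vector}, only one value of $z$ contributes to it, so it has rank one. Hence, for $\eta=1$, we have $\rho_t=\rho^e_t$ for all $t\ge\tau$.

A cycle has exactly $K-1$ steps with probability $\frac1{K+1}(\frac K{K+1})^{K-1}\ge\frac1{eK}$. Wald's identity and $K\ge6$ give $\EE\tau\le\frac Kr(1+eK)\le3K^2/r$. Thus $\Err_1(t)\le3K^2/(rt)$, which is the bound on $T_1$.

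\medskip\noindent\emph{Lower bound.} Compare the two initial vectors $|z\rangle\otimes a_0$. Since $z$ is conserved, Lemma~\ref{lem:two} applies. The record is obtained from the perfect one by losing each click independently with probability $1-\eta$.

Condition on the times of all steps and resets, on which of them are lost, on the types of the detected steps, and on the times of the detected flips. The law of these data does not depend on $z$. The rest of the record consists of the outcomes of the detected resets. These outcomes are conditionally independent, since every reset prepares $\psi_z$ again. The law of the outcome of the very first reset does not depend on $z$.

Consider a cycle of duration $u$ with $n$ steps. If one step is lost, then $\varsigma$ is conditionally uniform. If none is lost, then $\varsigma$ has conditional mean $\pm e^{-(1-\eta)u}$, because the lost flips form an independent Poisson process of rate $(1-\eta)/2$. So the two conditional laws of what is recorded at the end of this cycle are at total variation distance at most
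\[
\chi=e^{-(1-\eta)u}\;\mathbf 1\{n\ge K-1,\text{ and all steps and the closing reset are detected}\}.
\]
Follow the cycle through its first $K-1$ steps, and then up to the next reset. By the lack of memory of the Poisson processes,
\[
\EE\chi\le\Big(\frac{\eta r}{r+r/K+1-\eta}\Big)^{K-1}\frac{\eta r/K}{r/K+1-\eta}\le\Big(\frac{\eta r}{r+1-\eta}\Big)^K .
\]
On average $rt/K$ cycles start before time $t$, and each is independent of its starting time. Total variation is subadditive over independent factors, so $\TV_t\le(rt/K)\,\EE\chi$. By Lemma~\ref{lem:two}, $\Err_\eta(t)\le\frac1{100}$ requires $\TV_t\ge\frac12$. This gives the bound on $T_\eta$.
\end{proof}

\subsection{Comparison of convergence times}

The next theorem applies to all the SMEs~\eqref{eq:sme}. It needs no irreducibility, and the measurement need not be perfect at $\eta=1$.

\begin{thm}\label{thm:compare}
There is an absolute constant $C$ such that every normalized system of dimension $N$, with $m$ detectors and $T_1<\infty$, satisfies
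\[
T_\eta\le\Big(\frac{Nm(1+T_1)}\eta\Big)^{CN^2}\qquad\text{for all }\eta\in(0,1].
\]
\end{thm}

\begin{rk}\rm
The two theorems match. Let $N=4p+2\ge10$, $T\ge N^8$ and $\eta\le0.99$. In Theorem~\ref{thm:example} take $r=300K^2/T$, so that $r\le2/\sqrt T$. Then $T_1\le T$ and $(r+1-\eta)/r\ge1+\sqrt T/200\ge T^{1/400}$. Hence, in this range, the supremum of $T_\eta$ over normalized systems with $m\le N$ and $T_1\le T$ is $(T/\eta)^{\Theta(N^2)}$.
\end{rk}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We split $\HH$ into a subspace that the lossy record can see and a complement that even the record at $\eta=1$ hardly sees. Constants $C,C_0,c_0$ are absolute in this proof. Put $T=\lfloor T_1\rfloor+1$, $D=N^2$ and $r_s=1$. Let
\[
h=\frac{c_0}{N^2mT},\qquad B=\frac4{h\eta},
\]
where $c_0\le1$ is fixed in Step 2. For the trace norm on $\HH$, the maps $\Lc$ and $\Kc_s$ have norm at most $2$, and $e^{t\Lc}$ is a contraction. Other norms of maps in this proof refer to $|\cdot|$.

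\medskip\noindent\emph{Step 1: a subspace seen at efficiency $\eta$.} On a window of length $h$, let $\phi_0=1/h$ and $\phi_s=Z_s(h)/h$ for $1\le s\le m$. Set $\Yc_s=\Phi[\phi_s]$, so that $\Yc_0=e^{h\Lc}/h$. By~\eqref{eq:Z},
\begin{equation}\label{eq:Y}
\|\Yc_0-h^{-1}-\Lc\|\le4\sqrt Nh,\qquad\|\Yc_s-\Kc_s\|\le4\sqrt Nh\quad(s\ge1),
\end{equation}
and all the $\Yc_s$ have norm at most $\sqrt NB$. Under $\PP_\rho$, the variable $Z_s(h)$ is the sum of a term bounded by $2h$ and of a martingale of variance at most $2h/\eta^2$. Thus $\EE_\rho\phi_s^2\le B^2$ for all $\rho$ and $s$.

Build an orthonormal family in $\HH$, starting from $E_1=I/\sqrt N$. Given $E_1,\dots,E_j$, look for a vector $\Yc_s^*E_i$, with $i\le j$, at distance more than $h$ from their span. If there is one, let $E_{j+1}$ be its normalized component orthogonal to the span. The process stops with at most $D$ vectors. Let $P$ be the orthogonal projection of $\HH$ onto their span, and let $P'=1-P$. The stopping rule gives $\|P\Yc_sP'\|=\|P'\Yc_s^*P\|\le Nh$. With~\eqref{eq:Y},
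\begin{equation}\label{eq:almost}
\|P\Lc P'\|\le5Nh,\qquad\|P\Kc_sP'\|\le5Nh .
\end{equation}

By induction, each $E_j$ is a linear combination of matrices $\Yc_{s_1}^*\cdots\Yc_{s_n}^*I$ with $n<D$, whose coefficients have absolute sum at most $((1+D\sqrt NB)/h)^D$. By~\eqref{eq:prod}, such a matrix has expectation $\EE_\rho\Psi$ in the state $\rho$, where $\Psi=\phi_{s_1}\cdots\phi_{s_n}$ is evaluated on consecutive windows. These windows lie in $[0,T]$, and successive conditioning gives $\EE_\rho\Psi^2\le B^{2D}$.

For probability densities, $\int(\sqrt f-\sqrt g)^2\le\int f\log(f/g)$. The Cauchy--Schwarz inequality therefore yields $|\EE_\rho\Psi-\EE_\sigma\Psi|\le2B^D\,\KL_T(\rho,\sigma)^{1/2}$. Hence, for all states $\rho$ and $\sigma$,
\begin{equation}\label{eq:seen}
\|P(\rho-\sigma)\|_1\le M\,\KL_T(\rho,\sigma)^{1/2},\qquad M=(NmT/\eta)^{CD}.
\end{equation}

\noindent\emph{Step 2: the complement is hardly seen at $\eta=1$.} Let $PX=0$, $X_t=\Phi^1_tX$ and $\tau=1/(Nm)$. At $\eta=1$, the coefficients of~\eqref{eq:lin} are $\Lc$, $\Kc_s$ and $\Kc_s+\theta_s-1$. They have norm at most $3\sqrt N$ and satisfy the bound~\eqref{eq:almost}. It\^o's formula gives
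\[
\frac d{dt}\EE_\QQ|X_t|^2\le CNm\,\EE_\QQ|X_t|^2,\qquad
\frac d{dt}\EE_\QQ|PX_t|^2\le CNm\big(\EE_\QQ|PX_t|^2+Nh^2\,\EE_\QQ|X_t|^2\big).
\]
By Gronwall's lemma, $\EE_\QQ|PX_\tau|^2\le CNh^2|X|^2$. So $\EE_\QQ\|P\Phi^1_\tau X\|_1\le\beta\|X\|_1$, with $\beta=C_0Nh$.

Cut $[0,T]$ into $n=NmT$ windows of length $\tau$, and let $\Phi^{(i)}$ be the independent propagators at $\eta=1$ over these windows. Put $Y_0=X$, $Y_i=P'\Phi^{(i)}Y_{i-1}$ and $d_i=\EE_\QQ\|X_{i\tau}-Y_i\|_1$. From
\[
X_{i\tau}-Y_i=\Phi^{(i)}(X_{(i-1)\tau}-Y_{i-1})+P\Phi^{(i)}Y_{i-1}
\]
we get $d_i\le d_{i-1}+\beta(\|X\|_1+d_{i-1})$. Therefore $d_n\le(e^{n\beta}-1)\|X\|_1$, where $n\beta=C_0c_0$. The matrix $Y_n$ is traceless, being orthogonal to $E_1$. For $c_0$ small enough we obtain
\begin{equation}\label{eq:unseen}
\EE_\QQ|\Tr\Phi^1_TX|\le\tfrac1{20}\|X\|_1\qquad\text{whenever }PX=0 .
\end{equation}

\noindent\emph{Step 3: contraction.} Since $\Err_1(T)\le\frac1{100}$, inequality~\eqref{eq:fvdg} gives
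\[
\EE_\QQ\|\Phi^1_T\rho-(\Tr\Phi^1_T\rho)\rho^e_T\|_1\le\tfrac15
\]
for every state $\rho$, where $\rho^e_T$ is the filter at $\eta=1$. Apply this to the positive and negative parts of any $X\in\HH$. Then write $X=PX+P'X$ and use~\eqref{eq:unseen}. This gives
\[
\EE_\QQ\|\Phi^1_TX\|_1\le\tfrac15\|X\|_1+\EE_\QQ|\Tr\Phi^1_TX|\le\tfrac14\|X\|_1+2\|PX\|_1 .
\]
Now return to efficiency $\eta$. By~\eqref{eq:two}, \eqref{eq:garble} and~\eqref{eq:seen},
\begin{equation}\label{eq:contract}
\EE_\rho\|\rho_T-\sigma_T\|_1\le\tfrac12\|\rho-\sigma\|_1+4M\,\KL_T(\rho,\sigma)^{1/2}.
\end{equation}

\noindent\emph{Step 4: summation.} Let $u_j=\EE_\rho\|\rho_{jT}-\rho^e_{jT}\|_1$ and $\kappa_j=\EE_\rho\KL_T(\rho_{jT},\rho^e_{jT})$. The Markov property and~\eqref{eq:contract} give $u_{j+1}\le\frac12u_j+4M\sqrt{\kappa_j}$. For every integer $J\ge1$, the chain rule for relative entropy gives $\sum_{j<J}\kappa_j=\KL_{JT}(\rho,I/N)\le\log N$. Thus $\sum_{j=1}^Ju_j\le2+8M\sqrt{J\log N}$. The mean fidelity is non-decreasing by~\cite{APR}, so
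\[
\EE_\rho\big(1-F(\rho_{JT},\rho^e_{JT})\big)\le\min_{1\le j\le J}u_j\le\frac2J+8M\sqrt{\frac{\log N}J}.
\]
Hence $T_\eta\le CTM^2\log N$, which proves the theorem.
\end{proof}

\section{Vanishing efficiency}\label{sec:small}

In this section the system is fixed. Positive constants $c,C$ may depend on it, but not on $\eta$, $t$ or the initial state. We call the system \emph{convergent} if $T_\eta<\infty$ for at least one $\eta\in(0,1]$.

\subsection{Sectors and order of a system}

A \emph{word} is a finite, possibly empty, product $\mathcal W$ of the maps $\Lc$ and $\Kc_s$. It \emph{separates} two states $\rho$ and $\sigma$ if $\Tr\mathcal W\rho\ne\Tr\mathcal W\sigma$. The first assertion below follows from the known structure of the fixed points of a channel.

\begin{lem}\label{lem:sectors}
A convergent system has the following properties.
\begin{enumerate}
\item[(i)] $e^{t\Lc}$ converges exponentially fast to a map $\Pi X=\sum_a\Tr(M_aX)\pi_a$. Here $M_a\ge0$, $\sum_aM_a=I$, and the $\pi_a$ are stationary states with orthogonal supports $\mathcal H_a$, called sectors.
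\item[(ii)] Each $\mathcal H_a$ is invariant under all $V_\xi$. The space $\HH_a$ of Hermitian matrices supported in $\mathcal H_a$ is invariant under $\Lc$, $\Kc_s$ and $\Phi_t$, and $\Pi X=(\Tr X)\pi_a$ on $\HH_a$.
\item[(iii)] For $a\ne b$, some word separates $\pi_a$ and $\pi_b$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $\eta$ with $T_\eta<\infty$. Let $\Pi$ be the spectral projection of $\Lc$ for its eigenvalues on the imaginary axis. These are semisimple, since the semigroup is bounded. By recurrence, $\Pi=\lim_je^{t_j\Lc}$ for some $t_j\to\infty$, so $\Pi$ is a channel. The fixed points of a channel form a space $0\oplus\bigoplus_a\CC^{n_a\times n_a}\otimes\pi_a$, for some orthogonal decomposition of $\CC^N$ and some states $\pi_a$ (see~\cite{BNPV} or~\cite[Theorem 6.14]{Wolf}). This describes the range of $\Pi$. Any limit point $\mathcal S_t$ of $e^{(t_j-t)\Lc}$ is a channel that commutes with the semigroup and satisfies $\mathcal S_te^{t\Lc}=\Pi$.

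Suppose that some $n_a\ge2$. Let $\iota x=x\otimes\pi_a$, and let $\mathcal T$ be a channel such that $\mathcal T\iota$ is the identity. For an event $A$ on $[0,t]$, the completely positive maps $\mathcal T\mathcal S_t\Phi[\mathbf 1_A]\iota$ and $\mathcal T\mathcal S_t\Phi[1-\mathbf 1_A]\iota$ add up to the identity. The Choi matrix of the identity has rank one, so both maps are multiples of it. Hence $\PP_{\iota x}(A)$ does not depend on the state $x$. If $x$ and $x'$ are orthogonal states, then so are $e^{t\Lc}\iota x$ and $e^{t\Lc}\iota x'$, because a channel maps them back to $x$ and $x'$. Lemma~\ref{lem:two} gives $\Err_\eta(t)\ge\frac12$ for all $t$, a contradiction.

So all $n_a=1$, and the states in the range of $\Pi$ form a simplex with vertices $\pi_a$. The map $e^{t\Lc}$ is an affine bijection of this simplex, with inverse $\mathcal S_t$. By continuity in $t$, it fixes each vertex. This proves (i).

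If $P_a$ projects onto $\mathcal H_a$, then $0=\Tr((I-P_a)\Lc\pi_a)=\sum_\xi\Tr((I-P_a)V_\xi\pi_aV_\xi^\dag)$. So the $V_\xi$ preserve $\mathcal H_a$, and the $\Kc_s$ preserve $\HH_a$. A state $\rho\in\HH_a$ satisfies $\rho\le C\pi_a$, hence $e^{t\Lc}\rho\le C\pi_a$ and $\Pi\rho\le C\pi_a$. Together with~\eqref{eq:lin}, this proves (ii).

If (iii) failed, the matrices $\mathcal W(\pi_a-\pi_b)$ would span a space of traceless matrices that is invariant under~\eqref{eq:lin}. Then $\PP_{\pi_a}=\PP_{\pi_b}$, and Lemma~\ref{lem:two} would again give $\Err_\eta\ge\frac12$.
\end{proof}

Put $w_s=2$ if $s$ is a counter with $\theta_s>0$, and $w_s=1$ for every other detector. The \emph{length} of a word is its number of factors $\Kc_s$, and its \emph{weight} is the sum of the corresponding $w_s$. Factors $\Lc$ do not count. Let $k_{ab}$ be the least weight of a word separating $\pi_a$ and $\pi_b$. The \emph{order} of a convergent system is
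\[
k=\max_{a\ne b}k_{ab},
\]
with $k=0$ if there is only one sector.

\subsection{Convergence rates of continuous-time filters}

Call a counter \emph{regular} if $\theta_s+\Tr\Kc_s\rho>0$ for every state $\rho$. Any counter with dark counts is regular.

\begin{thm}\label{thm:rate}
For a convergent system of order $k$, there are $c,C,\eta_0>0$ such that
\[
\Err_\eta(t)\le Ce^{-c\eta^kt}\qquad(0<\eta\le\eta_0,\ t\ge0).
\]
If moreover $k\ge1$ and all counters are regular, then, for the filter and for every other estimator,
\[
\Err_\eta(t)\ge\tfrac14e^{-C\eta^kt}\qquad(0<\eta\le1,\ t\ge0).
\]
In that case $\eta^kT_\eta$ stays between two positive constants as $\eta\to0$.
\end{thm}

\begin{thm}\label{thm:order}
Let $N\ge3$. The largest order of a convergent system of dimension $N$ is
\begin{itemize}
\item $N^2-3N+4$ among systems with $S^P=\varnothing$;
\item $(N-1)^2$ among systems without dark counts;
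\item $2(N-1)^2$ among all systems.
\end{itemize}
Each maximum is attained by a system with unread channels and a single detector, which is a regular counter in the last two cases. Both bounds of Theorem~\ref{thm:rate} apply to these systems.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:rate}}

The proof uses only properties (i)--(iii) of Lemma~\ref{lem:sectors}. It therefore also shows that any system with these properties is convergent.

We first put all detectors in the same form. For counters, take $r_s=\theta_s$ if $\theta_s>0$, and $r_s=\eta$ otherwise. Let $\zeta_s=y_s$ for $s\in S^W$, and $\zeta_s(t)=(N_s(t)-r_st)/\sqrt{r_s}$ for $s\in S^P$. With $\epsilon_s=\eta^{w_s/2}$, equation~\eqref{eq:lin} becomes
\begin{equation}\label{eq:unified}
d\Phi_t=\Lc\Phi_t\,dt+\sum_s\epsilon_s\Gc_s\Phi_t\,d\zeta_s,\qquad
\Gc_s=\begin{cases}\Kc_s&s\in S^W,\\ \Kc_s/\sqrt{\theta_s}&s\in S^P,\ \theta_s>0,\\ \Kc_s-1&s\in S^P,\ \theta_s=0.\end{cases}
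\end{equation}
Under $\QQ$, the $\zeta_s$ are orthogonal martingales with $\langle\zeta_s\rangle_t=t$. The $\Gc_s$ do not depend on $\eta$. Replacing $\Kc_s$ by $\Gc_s$ does not change the span of the words of weight at most $j$, for any $j$.

Let $g_s(X)=\Tr\Gc_sX$. Put $\ell_s=1$ for $s\in S^W$, and $\ell_s(\rho)=1+\epsilon_sg_s(\rho)/\sqrt{r_s}$ for $s\in S^P$, so that $N_s$ has intensity $r_s\ell_s(\rho_t)$. We have $\epsilon_s/\sqrt{r_s}\le C$, hence $\ell_s\le C$. Under $\PP_\rho$, the innovations $dW_s=d\zeta_s-\epsilon_sg_s(\rho_t)dt$ are orthogonal martingales with $d\langle W_s\rangle=\ell_s(\rho_t)dt$.

\subsubsection{The upper bound}

\emph{Testing two sectors.} Fix $a\ne b$. By definition of $k_{ab}$, there are $s_1,\dots,s_n$ of total weight $k_{ab}$ such that the analytic function
\[
\Tr\Gc_{s_n}e^{(t_n-t_{n-1})\Lc}\Gc_{s_{n-1}}\cdots e^{(t_2-t_1)\Lc}\Gc_{s_1}(\pi_a-\pi_b)
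\]
does not vanish identically on $0<t_1<\dots<t_n<1$. Choose disjoint intervals $I_1<\dots<I_n$ in $[0,1]$ on whose product it has a constant nonzero sign. Let $Y$ be the product over $i$ of the increments of $\zeta_{s_i}$ on $I_i$, and let $\bar Y_a=\EE_{\pi_a}Y$.

As in~\eqref{eq:Z}, $\Phi[\zeta_s(h)]=\epsilon_s\int_0^he^{(h-u)\Lc}\Gc_se^{u\Lc}du$. So~\eqref{eq:prod} gives
\[
|\bar Y_a-\bar Y_b|=c\,\eta^{k_{ab}/2}\ge c\,\eta^{k/2}.
\]
Successive conditioning gives $\EE_\rho Y^2\le C$ for every state $\rho$.

Let $Y_j$ be the same function of the record on $[j,j+1]$, and let $\rho$ be any state in $\HH_a$. Since $\EE_\rho Y_j=\EE_{e^{j\Lc}\rho}Y$, we have $|\EE_\rho Y_j-\bar Y_a|\le Ce^{-cj}$. The trajectory stays in $\HH_a$, so the Markov property gives $|\EE_\rho((Y_i-\bar Y_a)(Y_j-\bar Y_a))|\le Ce^{-c|i-j|}$. Hence
\[
\EE_\rho\Big(\frac1L\sum_{j=0}^{L-1}Y_j-\bar Y_a\Big)^2\le\frac CL .
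\]
Take $L=\lceil C'\eta^{-k}\rceil$ with $C'$ large, and choose between $a$ and $b$ according to which of $\bar Y_a$, $\bar Y_b$ is closer to this average. By Chebyshev's inequality, this test errs with probability at most $\frac14$, from any state in $\HH_a$ or in $\HH_b$.

\medskip\noindent\emph{Finding the sector.} Repeat this test on consecutive windows within a record of duration $t/2$, and take a majority vote. By the Azuma--Hoeffding inequality, the vote errs with probability at most $Ce^{-c\eta^kt}$. Let $\hat a$ be the sector that wins against all others, or an arbitrary sector if none does. Then $\PP_{\pi_a}(\hat a\ne a)\le Ce^{-c\eta^kt}$ for every $a$.

Now compute $\hat a$ from the record on $[t/2,t]$. The quantity $\EE_\rho\Tr((I-M_{\hat a})\rho_t)$ is a linear function of $e^{t\Lc/2}\rho$. This function takes values in $[0,1]$ on states, and equals $\PP_{\pi_a}(\hat a\ne a)$ at $\pi_a$. By (i), the quantity is at most $Ce^{-c\eta^kt}$ for every $\rho$. The same bound holds for $\EE_\rho\Tr((I-M_{\hat a})\rho^e_t)$, because $\PP_\rho\le N\PP_{I/N}$. Every state $\sigma$ satisfies $\|\Pi\sigma-\pi_{\hat a}\|_1=2\Tr((I-M_{\hat a})\sigma)$. Therefore
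\begin{equation}\label{eq:Pi}
\EE_\rho\|\Pi(\rho_t-\rho^e_t)\|_1\le Ce^{-c\eta^kt}.
\end{equation}
If there is only one sector, the left side is zero.

\medskip\noindent\emph{Forgetting within the sectors.} Choose $T$ with $\|(e^{T\Lc}-\Pi)X\|_1\le\frac18\|X\|_1$ on $\HH$. Applying It\^o's isometry to~\eqref{eq:unified} gives $\EE_\QQ\|(\Phi_T-e^{T\Lc})X\|_1\le C\sqrt\eta\,\|X\|_1$. For $\eta\le\eta_0$ we thus have
\[
\EE_\QQ\|\Phi_TX\|_1\le\tfrac14\|X\|_1+\|\Pi X\|_1 .
\]
By~\eqref{eq:two} and~\eqref{eq:Pi}, the function $u(t)=\EE_\rho\|\rho_t-\rho^e_t\|_1\le2$ satisfies $u(t+T)\le\frac12u(t)+Ce^{-c\eta^kt}$. Decrease $c$ so that $e^{cT}\le\frac32$, and iterate. This gives $u(t)\le Ce^{-c\eta^kt}$, and~\eqref{eq:fvdg} gives the upper bound.

\subsubsection{The lower bound}

Take $a\ne b$ with $k_{ab}=k$. By regularity, $\ell_s\ge c$ on all states, uniformly in $\eta$. So $\PP_{\pi_a}$ and $\PP_{\pi_b}$ are equivalent on bounded intervals. We work under $\PP_{\pi_a}$. Let $\rho_t$ and $\sigma_t$ solve~\eqref{eq:sme} from $\pi_a$ and $\pi_b$, with the same record. Put $\delta_t=\rho_t-\sigma_t$ and $\Gamma_s(\rho)=(\Gc_s\rho-g_s(\rho)\rho)/\ell_s(\rho)$. Then
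\begin{equation}\label{eq:delta}
d\delta_t=\Lc\delta_t\,dt+\sum_s\epsilon_s\big(\Gamma_s(\rho_t)-\Gamma_s(\sigma_t)\big)dW_s-\sum_s\epsilon_s^2\,g_s(\delta_t)\,\Gamma_s(\sigma_t)\,dt .
\end{equation}

Let $\Oc_j$ be the span of the linear forms $X\mapsto\Tr\mathcal WX$ on $\HH_a\oplus\HH_b$, over words of weight at most $j$. It contains the trace, and $\Oc_j\Lc\subset\Oc_j$, $\Oc_j\Gc_s\subset\Oc_{j+w_s}$. Define
\[
|X|_j=\max\{|f(X)|\ :\ f\in\Oc_j,\ \|f\|\le1\},\qquad v_j=\sup_{t\ge0}\EE|\delta_t|_j^2\le C .
\]
For $f\in\Oc_j$, the number $f(\Gamma_s(\rho))$ depends on $\rho$ only through $f(\Gc_s\rho)$, $f(\rho)$ and $g_s(\rho)$. These three forms belong to $\Oc_{j+w_s}$, and $\ell_s\ge c$. Hence
\begin{equation}\label{eq:lip}
|f(\Gamma_s(\rho_t)-\Gamma_s(\sigma_t))|+|g_s(\delta_t)f(\Gamma_s(\sigma_t))|\le C\|f\|\,|\delta_t|_{j+w_s}.
\end{equation}

Now let $j<k$ and $f\in\Oc_j$. Then $f(\pi_a)=f(\pi_b)$, so $f\Pi$ is a multiple of the trace on $\HH_a\oplus\HH_b$. The forms $f_u=f(e^{u\Lc}-\Pi)$ therefore belong to $\Oc_j$ and agree with $fe^{u\Lc}$ on traceless matrices. They satisfy $\|f_u\|\le Ce^{-cu}\|f\|$. Also $f(e^{t\Lc}\delta_0)=f(\delta_0)=0$. Since $\Gamma_s$ takes traceless values, variation of constants in~\eqref{eq:delta} gives
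\[
f(\delta_t)=\sum_s\epsilon_s\int_0^tf_{t-u}\big(\Gamma_s(\rho_u)-\Gamma_s(\sigma_u)\big)dW_s(u)-\sum_s\epsilon_s^2\int_0^tg_s(\delta_u)f_{t-u}(\Gamma_s(\sigma_u))\,du .
\]
Apply It\^o's isometry and~\eqref{eq:lip}, and let $f$ run through a basis of $\Oc_j$. We find
\[
v_j\le C\sum_s\eta^{w_s}v_{j+w_s}\qquad(j<k).
\]
The bound $v_j\le C\eta^{k-j}$ is trivial for $j\ge k$. By downward induction it holds for all $j$.

By Girsanov's theorem (see~\cite{Tsang} for this setting), $\KL_t(\pi_a,\pi_b)$ is the expected time integral of a sum over the detectors. A homodyne detector contributes $\frac12\epsilon_s^2g_s(\delta_u)^2$. With $\ell=\ell_s(\rho_u)$ and $\ell'=\ell_s(\sigma_u)$, a counter contributes
\[
r_s\Big(\ell\log\frac\ell{\ell'}-\ell+\ell'\Big)\le r_s\frac{(\ell-\ell')^2}{\ell'}\le C\epsilon_s^2g_s(\delta_u)^2 .
\]
Since $g_s\in\Oc_{w_s}$, we obtain $\KL_t(\pi_a,\pi_b)\le Ct\sum_s\eta^{w_s}v_{w_s}\le C\eta^kt$. The inequality $1-\TV\ge\frac12e^{-\KL}$ of~\cite[Lemma 2.6]{Tsybakov} and Lemma~\ref{lem:two} complete the proof.\qed

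\subsection{Proof of Theorem~\ref{thm:order}}

We begin with a dimension count and a construction, which serve in all three cases.

\medskip\noindent\emph{The dimension count.} Take two sectors, of dimensions $d_a$ and $d_b$ with $d_a+d_b\le N$. Let $n$ be the least length of a word that separates $\pi_a$ and $\pi_b$. Then $k_{ab}\le2n$, and $k_{ab}=n$ if there are no dark counts. From now on, $\Oc_j$ is defined as above with length in place of weight.

If $\Oc_j\Kc_s\subset\Oc_j$ for all $s$, then $\Oc_j$ contains the forms of all words. This is impossible for $j<n$. So $\Oc_0\subsetneq\Oc_1\subsetneq\dots\subsetneq\Oc_n$, with $\dim\Oc_0=1$, and
\begin{equation}\label{eq:count}
n\le d_a^2+d_b^2-1\le(N-1)^2 .
\end{equation}

\noindent\emph{The construction.} Let $d=N-1$. Take a positive definite state $\pi$ on $\CC^d$ and a completely positive map $\Jc$ on $d\times d$ matrices. The map $\Rc X=(\Tr X)\pi$ has a positive definite Choi matrix, so $\kappa\Rc-\Jc$ is completely positive for large $\kappa$.

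On $\CC^d\oplus\CC$, take $H=0$. Let the $V_\xi$ be the Kraus operators of $\Jc$ and of $\kappa\Rc-\Jc$, extended by zero, together with $0\oplus1$. Then $\Lc=\kappa(\Rc-1)$ on the first diagonal block, $\Lc=0$ on the second, and $\Lc=-(\kappa+1)/2$ on the off-diagonal blocks. So (i) and (ii) of Lemma~\ref{lem:sectors} hold, with stationary states $\pi\oplus0$ and $0\oplus1$.

Suppose that there is one detector, whose map $\Kc$ acts as a scalar $\alpha$ on the second block, and that
\begin{equation}\label{eq:match}
\Tr\Kc^j\pi=\alpha^j\quad(0\le j<n),\qquad\Tr\Kc^n\pi\ne\alpha^n .
\end{equation}
A product of copies of $\Rc$ and of $j<n$ copies of $\Kc$ maps $\pi$ to a matrix of trace $\alpha^j$. Expanding $\Lc=\kappa(\Rc-1)$, we see that every word of length less than $n$ that contains $\Lc$ gives trace zero on both stationary states. Thus the shortest separating word has length exactly $n$. In particular (iii) holds, and the system is convergent.

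\subsubsection{Proof of Theorem~\ref{thm:order} when counters are allowed}

Both upper bounds follow from~\eqref{eq:count}. To attain them, let $n=d^2$. Complete $E_0=\pi$ by traceless matrices $E_1,\dots,E_{n-1}$ into a basis of the Hermitian $d\times d$ matrices. Let $\mathcal S$ be the linear map with $\mathcal SE_j=E_{j+1}$, indices being taken modulo $n$. For small $\varepsilon>0$, the map $\Jc=\Rc+\varepsilon\mathcal S$ has a positive definite Choi matrix.

Let a single counter collect the Kraus operators of $\Jc$ and the operator $0\oplus1$. This counter is regular, and $\alpha=1$. By induction,
\[
\Jc^j\pi=\pi+\varepsilon E_1+\dots+\varepsilon^jE_j\qquad(j\le n).
\]
The trace is $1$ for $j<n$ and $1+\varepsilon^n$ for $j=n$, so~\eqref{eq:match} holds. The order is $(N-1)^2$ if the counter has no dark counts, and $2(N-1)^2$ if it has.

\subsubsection{Proof of Theorem~\ref{thm:order} when $S^P=\varnothing$}

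Here the maps $\Kc_s$ have a special form, which limits the number of moments that can vanish.

\begin{lem}\label{lem:moments}
For a positive definite state $\pi$ on $\CC^d$ and a $d\times d$ matrix $V$, let $\Kc X=VX+XV^\dag$ act on Hermitian matrices, and let $\mu_j=\Tr\Kc^j\pi$. Put $q=d^2-d$.
\begin{enumerate}
\item[(a)] If $\mu_1=\dots=\mu_{q+2}=0$, then $\Kc$ has rank at most $q$.
\item[(b)] For $d\ge2$, one can choose $\pi$ and $V$ so that $\mu_1=\dots=\mu_{q+1}=0$ and $\mu_{q+2}\ne0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $V$, with multiplicity. Put $z_{jl}=\lambda_j+\bar\lambda_l$ and $Q(z)=\prod_{j\ne l}(z-z_{jl})$. Since $z_{lj}=\bar z_{jl}$, the polynomial $Q$ is real, has degree $q$, and is nonnegative on the real line.

(a) For a real polynomial $f$, put $\mu(f)=\Tr f(\Kc)\pi$. We claim that there are $\gamma_j\ge0$ such that
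\begin{equation}\label{eq:quad}
\mu(fQ)=\sum_j\gamma_jf(z_{jj})\qquad\text{for all }f .
\end{equation}
If $V$ has distinct eigenvalues, with spectral projections $P_j$, then $f(\Kc)\pi=\sum_{j,l}f(z_{jl})P_j\pi P_l^\dag$. So~\eqref{eq:quad} holds with $\gamma_j=Q(z_{jj})\Tr P_j\pi P_j^\dag$. In general, approximate $V$ by such matrices. The sum $\sum_j\gamma_j=\mu(Q)$ stays bounded, so~\eqref{eq:quad} passes to the limit along a subsequence.

By assumption, $\mu(f)=f(0)$ when $\deg f\le q+2$. Hence $\sum_j\gamma_j=Q(0)$ and $\sum_j\gamma_jz_{jj}^2=\mu(z^2Q)=0$. The $z_{jj}$ are real, so $\gamma_j=0$ unless $z_{jj}=0$. Then~\eqref{eq:quad} reads $\mu(fQ)=f(0)Q(0)$. Euclidean division by $Q$ shows that $\mu(f)=f(0)$ for every polynomial $f$.

It follows that $\Tr(e^{xV}\pi e^{xV^\dag})=\Tr e^{x\Kc}\pi=1$ for all real $x$. As $\pi$ is positive definite, the group $e^{xV}$ is bounded. So $V$ has a basis of eigenvectors $v_j$ with imaginary eigenvalues. The $d$ linearly independent matrices $v_jv_j^\dag$ lie in the kernel of $\Kc$.

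(b) Let $(x_1,\dots,x_d)=(\varepsilon,-\varepsilon,0,\dots,0)$ and $\lambda_j=x_j/2+2^ji$. Then $z_{jj}=x_j$. The $z_{jl}$ with $j\ne l$ have distinct nonzero imaginary parts, which do not depend on $\varepsilon$. Consider the real rational function
\[
R(z)=\frac{Q(0)}{Q(z)}\Big(\frac1d\sum_j\frac1{z-x_j}-\frac1z\Big)=\frac{2\varepsilon^2Q(0)}{d\,z(z^2-\varepsilon^2)Q(z)} .
\]
Its partial fraction expansion is
\[
R(z)=\sum_{j,l}\frac{G_{jl}}{z-z_{jl}}-\frac1z,\qquad G_{jj}=\frac{Q(0)}{d\,Q(x_j)},
\]
where $G_{jl}$ is the residue of $R$ at $z_{jl}$ for $j\ne l$. The matrix $G$ is Hermitian and tends to $I/d$ as $\varepsilon\to0$. For $\varepsilon>0$, the function $R$ is of exact order $z^{-q-3}$ at infinity. Comparing coefficients, $\sum_{j,l}G_{jl}z_{jl}^n$ equals $1$ for $n=0$, vanishes for $1\le n\le q+1$, and is nonzero for $n=q+2$.

Choose a basis of unit vectors $v_j$ with all mutual inner products equal to $\frac12$. Define
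\[
Vv_j=\lambda_jv_j,\qquad\pi=\sum_jG_{jj}v_jv_j^\dag+2\sum_{j\ne l}G_{jl}v_jv_l^\dag .
\]
For small $\varepsilon>0$, the matrix $\pi$ is positive definite. Moreover $\Tr\Kc^n\pi=\sum_{j,l}G_{jl}z_{jl}^n$ for all $n\ge0$, which proves (b).
\end{proof}

Apply the construction with $\pi$ and $V$ from Lemma~\ref{lem:moments}(b), with $\Jc X=VXV^\dag$, and with one homodyne detector $L_1=V\oplus0$. Then~\eqref{eq:match} holds with $\alpha=0$ and $n=d^2-d+2=N^2-3N+4$. So this order is attained.

It remains to show that $n\le N^2-3N+4$ for any two sectors of a convergent system with $S^P=\varnothing$. If $d_a,d_b\ge2$, then~\eqref{eq:count} gives $n\le(N-2)^2+3\le N^2-3N+4$. So assume that $d_b=1$, and write $d=d_a\le N-1$ and $q=d^2-d$.

Each $\Kc_s$ acts as a real scalar on $\HH_b$. Subtracting this scalar changes neither the spaces $\Oc_j$ nor the form $X\mapsto LX+XL^\dag$ of the map. We may therefore assume that $\Kc_s=0$ on $\HH_b$.

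For each $j<n$, the real combinations $\Kc$ of the $\Kc_s$ that satisfy $\Oc_j\Kc\subset\Oc_j$ form a proper subspace. Choose $\Kc$ outside these $n$ subspaces. For each $j<n$ there is then $f_j\in\Oc_j$ with $f_j\Kc\in\Oc_{j+1}\setminus\Oc_j$. The $n$ forms $f_j\Kc$ are linearly independent. Since $\Kc$ vanishes on $\HH_b$, its restriction to $\HH_a$ has rank at least $n$.

By Lemma~\ref{lem:sectors}(ii), this restriction is $X\mapsto VX+XV^\dag$ for some operator $V$ on $\mathcal H_a$. Also $\Tr\Kc^j\pi_a=\Tr\Kc^j\pi_b=0$ for $1\le j<n$. If $n>q+2$, Lemma~\ref{lem:moments}(a) bounds the rank by $q<n$, a contradiction. Hence $n\le q+2\le N^2-3N+4$.\qed

\begin{rk}\rm
The quadratic growth of the order comes from coherences. For a hidden Markov chain with $N$ states, the $\pi_a$ are diagonal and all the maps preserve diagonal matrices. The count~\eqref{eq:count} then gives $n\le d_a+d_b-1\le N-1$.
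\end{rk}

\section{Conclusion}\label{sec:conclusion}

The submartingale property of~\cite{APR} holds for all efficiencies, but the time that the fidelity needs to approach $1$ can be very sensitive to them. For normalized systems, Theorems~\ref{thm:example} and~\ref{thm:compare} show that a small loss can raise this time to a power of order $N^2$, and that this order is the worst possible. For a fixed system and vanishing efficiency, Theorems~\ref{thm:rate} and~\ref{thm:order} give the worst power of $1/\eta$ exactly.

The extremal systems of Theorem~\ref{thm:order} have unread channels. For systems with perfect counters and $N=4p+2\ge10$, our results place the largest order between $(N^2-4)/16$ and $(N-1)^2$. What is its exact value? In the Wiener case, the extremal measurement operator constructed here is not normal. What is the largest order when all the $L_s$ are Hermitian, as in dispersive readout?

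\begin{thebibliography}{99}

\bibitem{APR} H.~Amini, C.~Pellegrini, and P.~Rouchon. Stability of continuous-time quantum filters with measurement imperfections. \emph{Russian Journal of Mathematical Physics}, 21(3):297--315, 2014. Theorem numbers refer to arXiv:1312.0418.

\bibitem{ABBP} N.~H. Amini, T.~Benoist, M.~Bompais, and C.~Pellegrini. Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement. arXiv:2512.05770, 2025.

\bibitem{BH} A.~Barchielli and A.~S. Holevo. Constructing quantum measurement processes via classical stochastic calculus. \emph{Stochastic Processes and their Applications}, 58:293--317, 1995.

\bibitem{BCL} P.~Baxendale, P.~Chigansky, and R.~Liptser. Asymptotic stability of the Wonham filter: ergodic and nonergodic signals. \emph{SIAM Journal on Control and Optimization}, 43(2):643--669, 2004.

\bibitem{Belavkin} V.~P. Belavkin. Quantum stochastic calculus and quantum nonlinear filtering. \emph{Journal of Multivariate Analysis}, 42(2):171--201, 1992.

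\bibitem{BGP} T.~Benoist, L.~Greggio, and C.~Pellegrini. Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements. arXiv:2407.18864, 2024.

\bibitem{BP} T.~Benoist and C.~Pellegrini. Large time behavior and convergence rate for quantum filters under standard non demolition conditions. \emph{Communications in Mathematical Physics}, 331:703--723, 2014.

\bibitem{BK} D.~Blackwell and L.~Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Annals of Mathematical Statistics}, 28:1011--1015, 1957.

\bibitem{BNPV} R.~Blume-Kohout, H.~K. Ng, D.~Poulin, and L.~Viola. Information-preserving structures: a general framework for quantum zero-error information. \emph{Physical Review A}, 82:062306, 2010.

\bibitem{BAGG} M.~Bompais, N.~H. Amini, J.~P. Garrahan, and M.~Gu\c{t}\u{a}. The rate of purification of quantum trajectories. arXiv:2601.14023, 2026.

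\bibitem{COC} J.~M.~C. Clark, D.~L. Ocone, and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Mathematics of Control, Signals and Systems}, 12:346--360, 1999.

\bibitem{DZ} B.~Delyon and O.~Zeitouni. Lyapunov exponents for filtering problems. In \emph{Applied Stochastic Analysis}, pages 511--521. Gordon and Breach, 1991.

\bibitem{DJS} O.~Dobson, V.~Jog, and C.~H.~M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

\bibitem{Doubly} \emph{Doubly exponential quantum channel discrimination with one qubit of memory}. Preprint, arXiv:2612.49008.

\bibitem{FvdG} C.~A. Fuchs and J.~van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. \emph{IEEE Transactions on Information Theory}, 45(4):1216--1227, 1999.

\bibitem{MP} C.~Mereghetti and B.~Palano. On the size of one-way quantum finite automata with periodic behaviors. \emph{RAIRO Theoretical Informatics and Applications}, 36(3):277--291, 2002.

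\bibitem{Rouchon} P.~Rouchon. Fidelity is a sub-martingale for discrete-time quantum filters. \emph{IEEE Transactions on Automatic Control}, 56(11):2743--2747, 2011.

\bibitem{Tsang} M.~Tsang. Mismatched quantum filtering and entropic information. arXiv:1310.0291, 2013.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vH} R.~van Handel. The stability of quantum Markov filters. \emph{Infinite Dimensional Analysis, Quantum Probability and Related Topics}, 12(1):153--172, 2009.

\bibitem{Wolf} M.~M. Wolf. \emph{Quantum Channels and Operations: Guided Tour}. Lecture notes, 2012.

\end{thebibliography}

\end{document}
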